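# SHORT-TIME ENTROPY DISSIPATION FOR THE HARD-CORE MODEL ON TREES, PLANAR GRAPHS AND OTHER SPARSE CLASSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $\Lambda_\nu(t)$ be the relative entropy dissipated up to time $t$ by continuous-time hard-core Glauber dynamics started from the law $\nu$. We prove that, at every fixed fugacity, $\Lambda_\nu(t)\ge ct^2\Lambda_\nu(1)$ on all forests and $\Lambda_\nu(t)\ge ct^3\Lambda_\nu(1)$ on all planar graphs, for every $\nu$ and $0<t\le1$. The constants do not depend on the size or the degrees, and both bounds are optimal up to a factor $\log(1/t)$ as $t\to0$. More generally, we determine the exponent for every subgraph-closed class of bounded average degree. For a proper minor-closed class it is the least $s\ge1$ such that some $K_{s,d}$ is excluded. If the fugacity is small enough in terms of the class, $\Lambda_\nu(1)$ can be replaced by the whole initial relative entropy. The proof compares the dynamics, in both directions, with independent deletion of particles.

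*Notes.* This paper is AI generated. It takes its question from [1] and relies on none of the results proved there.

## 1. STATEMENT AND THE THINNING PRINCIPLE

Let $G=(V,E)$ be a finite graph, and let $\mu(\sigma)\propto\lambda^{|\sigma|}$ be the hard-core measure on its independent sets. Each vertex has a rate-one clock. When it rings, the vertex becomes occupied with probability $\lambda/(1+\lambda)$ if it has no occupied neighbor, and becomes vacant otherwise. Write $P_t$ for the semigroup, $D(\cdot\|\cdot)$ for relative entropy, and

$$\Lambda_\nu(t)=D(\nu\|\mu)-D(\nu P_t\|\mu).$$

A uniform modified logarithmic Sobolev inequality amounts to $\Lambda_\nu(t)\ge ctD(\nu\|\mu)$ for $t\le1$. This fails on large stars, by an observation of Z. Chen recorded in [9, Remark 1.4]. On the other hand, [1, Proposition 3.1] shows that $\Lambda_\nu(2)\ge c_\lambda D(\nu\|\mu)$ on every star. Dissipation can therefore start slowly and still be substantial at a fixed time. *How slowly can it start, and which feature of the graph decides this?*

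Call $G$ *$(k,\Delta)$-degenerate* if its edges can be divided between a $k$-degenerate graph and a graph of maximum degree at most $\Delta$. Forests are $(1,0)$-degenerate.

**Theorem 1.1.** *Fix integers $k,\Delta\ge0$ and $\lambda>0$. There is $c=c(k,\Delta,\lambda)>0$ such that, for every $(k,\Delta)$-degenerate graph, every $\nu$ and every $0<t\le1$,*

$$\Lambda_\nu(t)\ge c\,t^{k+1}\Lambda_\nu(1).$$

*There is also $\lambda_0=\lambda_0(k,\Delta)>0$ such that, if $\lambda\le\lambda_0$, then*

$$D(\nu P_t\|\mu)\le(1-c\,t^{k+1})\,D(\nu\|\mu),\qquad 0<t\le1.\tag{1.1}$$

Let $\mathcal G$ be a nonempty class of graphs that is closed under subgraphs and has bounded average degree. Define $k(\mathcal G)$ as the largest $j\ge0$ with the following property: for every $M$, the class contains a bipartite graph with sides $A,B$ such that $|B|>M|A|$ and every vertex of $B$ has degree $j$.

**Theorem 1.2.** *Put $s=k(\mathcal G)+1$. For every $\lambda>0$ there are $c,C>0$, depending on $\mathcal G$ and $\lambda$, such that*

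$$c\,t^s\le\inf_{G\in\mathcal G}\ \inf_{\nu\ne\mu}\frac{\Lambda_\nu(t)}{\Lambda_\nu(1)}\le C\,t^s\log\frac1t,\qquad 0<t\le\frac12.$$

*For $\lambda\le\lambda_0(\mathcal G)$, the same bounds hold with $D(\nu\|\mu)$ in the denominator. If $\mathcal G$ is a proper minor-closed class, then $s$ is the least positive integer such that $K_{s,d}\notin\mathcal G$ for some $d$.*

Thus the exponent is $2$ for forests and outerplanar graphs, $3$ for planar graphs, $w+1$ for treewidth at most $w$, and $r-1$ for $K_r$-minor-free graphs.

The closest earlier work is [1], which proves optimal mixing on all trees for $\lambda\le2^{-10}$. Its entropy estimates concern star forests and an auxiliary chain, and it reaches the actual dynamics on a tree only in total variation. Inequality (1.1) applies to the actual dynamics from any initial law and needs no monotonicity. By iteration and Pinsker's inequality, it gives continuous-time mixing in time $O(\log(|V|+1))$.

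Degree-independent spectral gaps are known on trees for $\lambda<e^2$ [7] and on planar graphs for $\lambda\le1/1443$ [11]. Our $\lambda_0$ is not optimized and is smaller than all three of these thresholds. Delayed entropy contraction was exhibited for specially constructed discrete-time chains in [5]. The exponent $s$ is analogous to the one given by the hypocoercivity index of a non-symmetric linear system [2], although our chain is reversible.

The proof goes through *thinning*, the channel that deletes each particle independently with probability $\theta$. It has three steps. First, relative entropy is subadditive over vacancy events with bounded overlap, however large the sets involved. Second, the entropy lost under thinning decreases no faster than $\theta^{k+1}$ as $\theta\downarrow0$. Third, a differential inequality in time and $\theta$ compares that loss with $\Lambda_\nu$. Given the surviving particles, the deleted ones have reference fugacity $\theta\lambda$. This is why estimates at small fugacity yield a theorem at every fugacity.

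## 2. BOUNDED TILTS OF VACANCY EVENTS

Fix a $(k,\Delta)$-degenerate graph and put $\kappa=k+\Delta+1$. Order $V$ so that each $w$ has at most $k$ later neighbors in the $k$-degenerate part. These form the set $H_w$ of *hubs* of $w$. Let $N(w)$ and $N[w]$ be the open and closed neighborhoods in $G$, let $N^-(w)$ be the set of earlier neighbors, and set

$$S_w=N(w)\setminus H_w\supseteq N^-(w).$$

Each vertex has fewer than $\kappa$ later neighbors and lies in fewer than $\kappa$ of the sets $S_w$. Induced subgraphs inherit this structure. Write $\sigma_v=\mathbf 1\{v\in\sigma\}$ and $\chi_U=\mathbf 1\{\sigma\cap U=\emptyset\}$. A finite family $(U_i)$ is *sparse* if each vertex lies in at most $\kappa^2$ members, counted with repetition.

In Sections 2–4 the fugacity is denoted by $x$ and satisfies $x\le x_0$. Unsubscripted constants $c,C>0$ depend only on $\kappa$. The threshold $x_0$ is chosen last, small in terms of them. We assume that $\nu$ has full support, since the final inequalities extend by continuity, and abbreviate $D=D(\nu\|\mu)$. We repeatedly use

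$$\nu(F)\le D+\log\mu(e^F),\qquad \mu(\chi_{U\cup U'})\ge(1-|U'|x)\,\mu(\chi_U).\tag{2.1}$$

Put $\Psi(a,b)=a\log(a/b)-a+b$, $\ h(a,b)=(\sqrt a-\sqrt b)^2$ and $\varphi_b(d)=d^2/\max(b,|d|)$. Then $h\le\Psi$, and the two are comparable when $a/b$ is bounded above. Also

$$h(a,b)\le\varphi_b(a-b)\le6h(a,b),\qquad \tfrac12a\log\tfrac ab\le\Psi(a,b)\le a\log\tfrac ab\quad\text{if }a\ge e^2b.$$

The next proof starts from the Bochner identity for birth-and-death dynamics [4, 12]. The point is that all cross terms between a vertex and its earlier neighbors add up to a generator, so their number plays no role.

**Lemma 2.1** (Variance bounds). *There is $z_0(\kappa)>0$ with the following property. Let $(U_i)$ be sparse, and let $\pi(\sigma)\propto\prod_{v\in\sigma}x_v\,\exp(\sum_it_i\chi_{U_i})$ on independent sets, where $0<x_v\le z$, $|t_i|\le z$ and $z\le z_0$. Then, for all real coefficients,*

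$$\operatorname{Var}_\pi\Big(\sum_is_i\chi_{U_i}\Big)\le4\kappa^2\sum_is_i^2\pi(\chi_{U_i}),\qquad \operatorname{Var}_\pi\Big(\sum_vs_v\sigma_v\Big)\le(1+C\sqrt z)\sum_vs_v^2\pi(\sigma_v).$$

*Proof.* Let $b_w(\sigma)=\pi(\sigma+w)/\pi(\sigma)$ if $N[w]$ is vacant, and $b_w(\sigma)=0$ otherwise. Then $b_w\le2z$. Set $b_{uw}(\sigma)=b_u(\sigma)b_w(\sigma+u)$ and $\nabla_wf(\sigma)=f(\sigma+w)-f(\sigma)$, omitting terms whose coefficient is zero. Define

$$L_wf(\sigma)=b_w(\sigma)\nabla_wf(\sigma)-\sigma_w\nabla_wf(\sigma-w),\qquad L_A=\sum_{w\in A}L_w.$$

These operators are self-adjoint on $L^2(\pi)$, and $L_V$ is irreducible. Fix $f$ and put

$$F(A)=\sum_{w\in A}\pi[b_w(\nabla_wf)^2]+\sum_{u,w\in A}\pi[b_{uw}(\nabla_u\nabla_wf)^2].$$

Expanding the square and using $\pi[\sigma_w\psi(\sigma-w)]=\pi[b_w\psi]$ gives

$$\|L_Af\|_2^2=F(A)+\sum_{u,w\in A}\pi[(b_ub_w-b_{uw})\nabla_uf\,\nabla_wf].\tag{2.2}$$

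Let $M\ge1$ be minimal such that $\|L_Af\|_2^2\le MF(A)$ for all $A$. It is finite because $F(A)=0$ forces $L_Af=0$.

Write $y_w=b_w\nabla_wf$, and let $R_A$ be the sum of $y_uy_w$ over ordered pairs in $A$ that are equal or adjacent. Wherever $y_v\ne0$, the set $N^-(v)$ is vacant. Hence

$$R_A=\sum_{v\in A}\big(y_v^2+2y_vL_{A\cap N^-(v)}f\big).$$

We have $\sum_{v\in A}\pi(y_v^2)\le2zF(A)$ and $\sum_vF(A\cap N^-(v))\le\kappa F(A)$. By Cauchy–Schwarz, $\pi|R_A|\le C\sqrt z\,MF(A)$.

For a nonempty index set $I$, put $U_I=\bigcap_{i\in I}U_i$, $\ \chi_I=\prod_{i\in I}\chi_{U_i}$ and $e_I=\prod_{i\in I}(e^{t_i}-1)$. If $u,w$ are equal or adjacent, then $b_{uw}=0$. Otherwise $b_{uw}=b_ub_w(1+\sum_{I:\,u,w\in U_I}e_I\chi_I)$. Since $U_I$ is vacant when $\chi_I=1$, identity (2.2) becomes

$$\|L_Af\|_2^2-F(A)=\pi(R_A)-\sum_Ie_I\,\pi\Big[\chi_I\big((L_{A\cap U_I}f)^2-R_{A\cap U_I}\big)\Big].$$

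Sparsity gives $\sum_I|e_I|F(A\cap U_I)\le CzF(A)$. The right side is therefore at most $C\sqrt z\,MF(A)$ in absolute value. For small $z_0$, minimality forces $M\le2$, and then

$$\|L_Vf\|_2^2\ge(1-C\sqrt z)F(V)\ge\tfrac12F(V).$$

As $F(V)\ge-\pi(fL_Vf)$, the spectral gap of $L_V$ is at least $1-C\sqrt z$. This gives the second bound.

For the first, let $\Phi=\sum_is_i\chi_{U_i}$ and solve $-L_Vf=\Phi-\pi(\Phi)$. Since $L_w\chi_{U_i}=0$ for $w\notin U_i$,

$$\operatorname{Var}_\pi\Phi=-\sum_is_i\pi(\chi_{U_i}L_{U_i}f)\le\Big(\sum_is_i^2\pi(\chi_{U_i})\Big)^{1/2}\big(2\kappa^2F(V)\big)^{1/2}.$$

Now use $F(V)\le2\operatorname{Var}_\pi\Phi$. $\square$

From here on, $\varepsilon=\min(z_0,1/(16\kappa^2))$.

**Corollary 2.2** (Exponential moments). *If $(U_i)$ is sparse and $|t_i|\le\varepsilon$, then*

$$\log\mu\big(e^{\sum_it_i\chi_{U_i}}\big)\le\sum_i\Big(t_i+\frac{t_i^2}{4\varepsilon}\Big)\mu(\chi_{U_i}),\tag{2.3}$$

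$$\sum_ih\big(\nu(\chi_{U_i}),\mu(\chi_{U_i})\big)\le CD.\tag{2.4}$$

*If $W$ is an independent set and $|t_w|\le x/4$, then*

$$\log\mu\big(e^{\sum_{w\in W}t_w\chi_{N(w)}}\big)\le\sum_{w\in W}\big(t_w+Cx^{-1/2}t_w^2\big)\mu(\chi_{N(w)}).\tag{2.5}$$

*Proof.* For $0\le s\le1$, let $\pi_s$ be the tilt of $\mu$ by $s\sum_it_i\chi_{U_i}$, and put $Q(s)=\sum_it_i^2\pi_s(\chi_{U_i})$. The derivative $Q'$ is a covariance, so Lemma 2.1 gives $|Q'|\le4\kappa^2\varepsilon Q$. Thus $Q(s)\le2Q(0)$. The log-moment generating function has second derivative at most $4\kappa^2Q(s)$, which proves (2.3).

For (2.4), write $\beta_i=\mu(\chi_{U_i})$ and $d_i=\nu(\chi_{U_i})-\beta_i$. Combine (2.1) and (2.3) with $t_i=\varepsilon d_i/\max(\beta_i,|d_i|)$.

The tilts relevant to (2.5) have the same marginal outside $W$ as a hard-core measure $\pi$ whose fugacities on $W$ satisfy $1+x_w=(1+x)e^{st_w}$. These lie in $[x/2,2x]$. With $p_w=x_w/(1+x_w)$, conditioning outside $W$ gives

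$$\operatorname{Var}_\pi\Big(\sum_Ws_w\sigma_w\Big)=\operatorname{Var}_\pi\Big(\sum_Ws_wp_w\chi_{N(w)}\Big)+\sum_Ws_w^2(1-p_w)\pi(\sigma_w).$$

Apply the second bound of Lemma 2.1 with $z=2x$, and use $\pi(\sigma_w)=p_w\pi(\chi_{N(w)})$. The result is

$$\operatorname{Var}_\pi\Big(\sum_Wu_w\chi_{N(w)}\Big)\le Cx^{-1/2}\sum_Wu_w^2\pi(\chi_{N(w)})$$

for all real $u_w$. The argument for (2.3) now gives (2.5). $\square$

**Corollary 2.3** (Tails of vacancy counts). *Divide a sparse family into groups. Let $n_j$ be the sum of the $\chi_{U_i}$ in group $j$, and put $\bar n_j=\mu(n_j)$. Then $\mu(n_j<\bar n_j/2)\le e^{-\varepsilon\bar n_j/4}$, and for $N\ge0$,*

$$\sum_j\bar n_j\,\nu(n_j<\bar n_j/2)\le C\Big(D+\sum_je^{-\varepsilon\bar n_j/8}\Big),\tag{2.6}$$

$$\sum_j\nu\big[(n_j-2\bar n_j-N)_+\big]\le CD+2e^{-\varepsilon N}\sum_j\bar n_j.\tag{2.7}$$

*Proof.* Let $E_j=\{n_j<\bar n_j/2\}$. By (2.3) with tilt $-\varepsilon$, every set $J$ of groups satisfies $\mu(\bigcap_JE_j)\le\prod_Je^{-\varepsilon\bar n_j/4}$. Expanding the product gives

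$$\mu\Big[\prod_j\big(1+e^{\varepsilon\bar n_j/8}\mathbf 1_{E_j}\big)\Big]\le\prod_j\big(1+e^{-\varepsilon\bar n_j/8}\big),$$

and (2.6) follows from (2.1).

Next let $\xi_j$ be independent Bernoulli variables with means $\eta_j=e^{-\varepsilon(2\bar n_j+N)}$. Pointwise, $e^{\varepsilon(n_j-2\bar n_j-N)_+}\le\mathbb Ee^{\varepsilon\xi_jn_j}$. By (2.3), the product of these functions has $\mu$-mean at most

$$\prod_j\big(1+\eta_j(e^{2\varepsilon\bar n_j}-1)\big)\le\exp\Big(2\varepsilon e^{-\varepsilon N}\sum_j\bar n_j\Big).$$

Apply (2.1) again. $\square$

## 3. ENTROPY SUBADDITIVITY FOR VACANCY EVENTS

We now replace $h$ by $\Psi$ in (2.4). For a product measure this follows from Finner's inequality [10]. For $\mu$ it would seem to require large tilts, which Lemma 2.1 does not cover. We avoid them by exempting a random part of each set from the vacancy requirement.

**Lemma 3.1.** *For every $W\subseteq V$,*

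$$\mu\Big[\chi_W\exp\Big(\frac x2\sum_{w\in W}\chi_{N^-(w)}\Big)\Big]\le1.\tag{3.1}$$

*For $U\subseteq V$, put $\beta=\mu(\chi_U)$ and $n_U=\sum_{w\in U}\chi_{S_w\setminus U}$. Then, for $0\le\tau\le1/2$ and with $0^0=1$,*

$$x\,\mu(n_U)\ge\log(1/\beta),\qquad\mu\big(\tau^{|\sigma\cap U|}\big)\le\beta^{1-2\tau}.\tag{3.2}$$

*Proof.* Reveal the vertices in order. If $N^-(w)$ is vacant, then $w$ is occupied with conditional probability at least $x(1-\kappa x)\ge x/2$. Each factor $(1-\sigma_w)\exp(x\chi_{N^-(w)}/2)$ thus has conditional mean at most one. This proves (3.1).

Condition outside $U$. Let $j\le n_U$ be the number of vertices of $U$ with no occupied neighbor outside $U$, and let $\mathcal Z$ be the independence polynomial of the graph they induce. Always $\mathcal Z(u)\le e^{uj}$. Applying (3.1) to all of that graph gives $\mathcal Z(x)\ge e^{xj/2}$, so $\mathcal Z(\tau x)\le\mathcal Z(x)^{2\tau}$. Now

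$$\beta=\mu[1/\mathcal Z(x)],\qquad \mu(\tau^{|\sigma\cap U|})=\mu[\mathcal Z(\tau x)/\mathcal Z(x)].$$

Both parts of (3.2) follow from Jensen's inequality. $\square$

The following *window construction* will be used twice. Suppose each vertex lies in at most $\kappa$ of the sets $U_i$, and let $0\le\tau_i\le1/2$. Select each index with probability $1/(2\kappa)$. For each $i$, mark each element of $U_i$ with probability $\tau_i$. All these choices are independent. For selected $i$, the window $T_i$ consists of the elements marked for $i$ that lie in no other selected set. Put $U_i'=U_i\setminus T_i$. Conditional on $i$ being selected,

$$\mathbb P(w\in T_i)\ge\tau_i/2\quad(w\in U_i),\qquad\mathbb E\chi_{U_i'}(\sigma)\le\tau_i^{|\sigma\cap U_i|}.\tag{3.3}$$

For every outcome and every set $I$ of selected indices,

$$\mu\Big[\prod_{i\in I}\chi_{U_i}\exp\Big(\frac x2\sum_{w\in T_i}\chi_{S_w}\Big)\Big]\le\mu\Big[\prod_{i\in I}\chi_{U_i'}\Big].\tag{3.4}$$

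Indeed, the windows are pairwise disjoint and avoid $\bigcup_IU_i'$. Condition on that union being vacant, and apply (3.1) in the remaining graph with $W=\bigcup_IT_i$.

**Proposition 3.2** (Subadditivity). *If each vertex lies in at most $\kappa$ of the sets $U_i$, then*

$$\sum_i\Psi\big(\nu(\chi_{U_i}),\mu(\chi_{U_i})\big)\le CD.$$

*Proof.* Write $\alpha_i=\nu(\chi_{U_i})$ and $\beta_i=\mu(\chi_{U_i})$. By (2.4), we may keep only the indices with $\ell_i:=\log(\alpha_i/\beta_i)\ge2$, and these satisfy $\sum_i\alpha_i\le CD$. It remains to bound $\sum_i\alpha_i\ell_i$.

Construct windows with $\tau_i=\ell_i/(2\log(1/\beta_i))$, so that $\beta_i^{1-2\tau_i}=\alpha_i$. Let $\Phi_i$ be the $i$th factor on the left of (3.4). Expanding the product over selected indices and using (2.3),

$$\log\mu\Big[\prod_i(1+\varepsilon\Phi_i)\Big]\le\log\mu\Big[\prod_i(1+\varepsilon\chi_{U_i'})\Big]\le\sum_i\mu(\chi_{U_i'}).$$

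Also $\log(1+\varepsilon\Phi_i)\ge\chi_{U_i}\big(\log\varepsilon+\frac x2\sum_{w\in T_i}\chi_{S_w}\big)$. Apply (2.1) and average over the windows, using (3.2) and (3.3). This gives

$$\sum_ix\tau_i\,\nu(\chi_{U_i}n_{U_i})\le C\Big(D+\sum_i\alpha_i\Big)\le CD.$$

Put $\bar n_i=\mu(n_{U_i})$ and $E_i=\{n_{U_i}<\bar n_i/2\}$. Since $x\bar n_i\ge\log(1/\beta_i)\ge\ell_i$, the $i$th term on the left is at least $\frac14\ell_i(\alpha_i-\nu(E_i))$. The family $(S_w\setminus U_i)_{i,\,w\in U_i}$ is sparse, and $e^{-\varepsilon\bar n_i/8}\le\beta_i$. Hence (2.6) gives

$$\sum_i\ell_i\nu(E_i)\le Cx\Big(D+\sum_i\beta_i\Big)\le CD.\qquad\square$$

## 4. ONE-SITE ESTIMATES

For each vertex set

$$r_v=\nu(\sigma_v),\qquad a_v=x\,\nu(\chi_{N[v]}),\qquad m_v=\mu(\sigma_v)=x\,\mu(\chi_{N[v]}).$$

Up to a common factor, $r_v$ and $a_v$ are the mean death and birth rates at $v$ under $\nu$. Write $\alpha_v=\nu(\chi_{S_v})$ and $\beta_v=\mu(\chi_{S_v})$, so that $x\beta_v/2\le m_v\le x\beta_v$. Define

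$$\mathsf M=\sum_v\Psi(r_v,m_v),\qquad \mathsf J=\sum_vh(r_v,a_v),$$

$$\mathsf I=\sum_v(r_v-a_v)\log\frac{r_v}{a_v},\qquad\mathsf T=\sum_v(r_v-a_v)\log\frac{r_v}{m_v}.$$

Note that $\mathsf J\le\mathsf I$. With $K=e^2/\varepsilon$, call $v$ *over-occupied* if $r_v\ge2K^4m_v$. Let $\mathsf O$ be the part of $\mathsf M$ contributed by over-occupied vertices.

**Lemma 4.1.** *We have $\mathsf M\le C(\mathsf O+\mathsf J+x^{1/4}D)$ and $\mathsf J\le C(\mathsf M+D)$.*

*Proof.* Put $\gamma_w=\mu(\chi_{N(w)})$ and $d_w=\nu(\chi_{N(w)})-\gamma_w$. We claim that

$$x\sum_w\varphi_{\gamma_w}(d_w)\le C(\mathsf O+x^{1/4}D).\tag{4.1}$$

Since $a_w-m_w=x(d_w-(r_w-m_w))$ and $x\gamma_w/2\le m_w\le\gamma_w$, the claim implies

$$\sum_wh(a_w,m_w)\le C(\mathsf O+x^{1/4}D+x\mathsf M).$$

We also have $\mathsf M\le\mathsf O+C\sum_wh(r_w,m_w)$. Both assertions then follow from the triangle inequality for $\sqrt h$, after absorbing $Cx\mathsf M$.

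To prove (4.1), set $\delta=x^{1/4}$ and consider first the vertices with $|d_w|\le\delta\gamma_w$. Divide them into $\kappa$ independent sets. On each, apply (2.1) and (2.5) with $t_w=x^{3/4}d_w/(4\gamma_w)$ to get

$$\big(\tfrac14x^{3/4}-Cx\big)\sum_wd_w^2/\gamma_w\le D.$$

These vertices contribute at most $Cx^{1/4}D$ to (4.1).

For the other vertices we bound $x\sum|d_w|$. Write

$$d_w=(\alpha_w-\beta_w)+(\beta_w-\gamma_w)-z_w,\qquad0\le z_w\le\sum_{u\in H_w}\nu(\sigma_u\chi_{S_w}).$$

By (2.1), $0\le\beta_w-\gamma_w\le2\kappa x\gamma_w\le|d_w|/4$. If $|\alpha_w-\beta_w|\ge|d_w|/4$, then $|d_w|\le Ch(\alpha_w,\beta_w)/\delta$. By (2.4), such vertices contribute at most $Cx^{3/4}D$.

Every remaining $w$ has $z_w\ge|d_w|/2$. Assign it to a hub $u\in H_w$ with $\nu(\sigma_u\chi_{S_w})\ge|d_w|/(2\kappa)$. Let $W_u$ be the set of vertices assigned to $u$, and put

$$n_u=\sum_{w\in W_u}\chi_{N^-(w)},\qquad\bar n_u=\mu(n_u),\qquad\Sigma=\sum_u\nu(\sigma_un_u).$$

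Since $\mu(\chi_{N^-(w)})\le2\gamma_w$, the assigned vertices satisfy

$$\frac\delta2\sum_u\bar n_u\le\sum_w|d_w|\le2\kappa\Sigma.\tag{4.2}$$

Set $N=x^{-1/2}$ and $\tilde n_u=\min(n_u,2\bar n_u+N)$. By (2.7), replacing $n_u$ by $\tilde n_u$ lowers $\Sigma$ by at most $CD+x^{1/3}\sum_u\bar n_u$. We bound the truncated sum in three cases.

*Case 1: $\bar n_u\le N$.* The function $\psi_u=\tilde n_u/(3N)$ takes values in $[0,1]$ and depends only on vertices earlier than $u$. Revealing the vertices in order gives $\mu[\exp\sum_u\psi_u(\sigma_u-2x)]\le1$. Hence, by (2.1) and (2.3), the sum over these $u$ satisfies

$$\sum_u\nu(\sigma_u\tilde n_u)\le3ND+2x\sum_u\nu(n_u)\le CND+Cx\sum_u\bar n_u.$$

*Case 2: $\bar n_u>N$ and $r_u\le x^{1/3}$.* Here $\nu(\sigma_u\tilde n_u)\le3x^{1/3}\bar n_u$.

*Case 3: $\bar n_u>N$ and $r_u>x^{1/3}$.* Split according to whether $n_u\ge\bar n_u/2$. Then (3.1) and Corollary 2.3 give

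$$m_u\le x\,\mu(\chi_{W_u})\le2xe^{-x\bar n_u/4}.$$

Thus $u$ is over-occupied and $\Psi(r_u,m_u)\ge xr_u\bar n_u/4$. Consequently $\nu(\sigma_u\tilde n_u)\le3r_u\bar n_u\le12\Psi(r_u,m_u)/x$.

Altogether,

$$\Sigma\le Cx^{-1/2}D+12\,\mathsf O/x+Cx^{1/3}\sum_u\bar n_u.$$

By (4.2), the last term is at most $Cx^{1/12}\Sigma\le\Sigma/2$. Therefore $x\Sigma\le C(\mathsf O+x^{1/2}D)$, which completes the proof of (4.1). $\square$

**Proposition 4.2.** *We have $c\,\mathsf M-C\,\mathsf I-Cx^{1/4}D\le\mathsf T\le\mathsf M+\mathsf I$.*

*Proof.* Let $\mathsf T_v,\mathsf I_v$ be the terms at $v$, and drop the other subscripts. The identities

$$\mathsf T_v=\Psi(r,m)+\Psi(a,r)-\Psi(a,m),\qquad\mathsf I_v=\Psi(a,r)+\Psi(r,a)$$

give the upper bound.

Suppose $v$ is over-occupied. If $a\le4m$, then $\mathsf T_v\ge\frac12r\log(r/m)\ge\frac12\Psi(r,m)$. If $a>4m$, then $\alpha\ge2\beta$, because $a\le x\alpha$ and $m\ge x\beta/2$. In that case

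$$\Psi(a,m)\le x\alpha\log(2\alpha/\beta)\le Cx\Psi(\alpha,\beta).$$

By Proposition 3.2, the over-occupied vertices contribute at least $\mathsf O/2-CxD$ to $\mathsf T$.

Now suppose $r<2K^4m$, and fix $0<\eta<1$. If $|\log(r/a)|\ge\eta|\log(r/m)|$, then $|\mathsf T_v|\le\mathsf I_v/\eta$. Otherwise we may assume that $r$ lies between $a$ and $m$, since $\mathsf T_v\ge0$ if it does not. Then $\max(a,r)\le2K^4r$, and

$$|\mathsf T_v|\le\max(a,r)\,\Big|\log\frac ra\Big|\,\Big|\log\frac rm\Big|\le C\eta\,r\log^2\frac rm\le C\eta\,\Psi(r,m).$$

Summing gives $\mathsf T\ge\mathsf O/2-CxD-\mathsf I/\eta-C\eta\mathsf M$. Lemma 4.1 gives $\mathsf O\ge c\mathsf M-\mathsf I-x^{1/4}D$. Take $\eta$ to be a small constant. $\square$

## 5. ENTROPY LOST UNDER THINNING

Return to an arbitrary fugacity $\lambda$. Given $\sigma\sim\nu$, hide each particle independently with probability $\theta$. Let $Z$ be the hidden set, $Y=\sigma\setminus Z$ the visible set, and $K_\theta$ the channel $\sigma\mapsto Y$. Define

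$$g(\theta)=g_\nu(\theta)=D(\nu\|\mu)-D(\nu K_\theta\|\mu K_\theta).$$

Thus $g(0)=0$ and $g(1)=D(\nu\|\mu)$.

Given $Y=y$, the hidden set has law $\nu^y(z)\propto\nu(y\cup z)\theta^{|z|}$. The corresponding law $\mu^y$ is the hard-core measure with fugacity $\theta\lambda$ on $G_y=G-N[y]$. For any functional of the pair $(\nu,\mu)$, let $\mathbb E_\theta$ denote its value at $(\nu^Y,\mu^Y)$ averaged over $Y\sim\nu K_\theta$. Finally, put $\nu_v^+(\sigma)=\nu(\sigma+v)\chi_{N[v]}(\sigma)$, $\ \nu_v^-(\sigma)=\lambda\nu(\sigma)\chi_{N[v]}(\sigma)$, and

$$\mathcal I(\nu)=\sum_v\sum_\sigma\big(\nu_v^+(\sigma)-\nu_v^-(\sigma)\big)\log\frac{\nu_v^+(\sigma)}{\nu_v^-(\sigma)},$$

where the inner sum is over $\sigma$ with $N[v]$ vacant.

Thinning is the downward step of the field dynamics [6], and the derivative formula below is standard for localization schemes [8]. We give the calculation because Section 6 reuses it.

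**Lemma 5.1.** *For $0<\theta,\rho\le1$,*

$$\mathbb E_\theta D=g(\theta),\qquad\mathbb E_\theta[g(\rho)]=g(\rho\theta),\qquad\mathbb E_\theta\mathsf M=\theta g'(\theta),\qquad\mathbb E_\theta\mathsf I\le\theta\,\mathcal I(\nu).$$

*Moreover, $\theta^{-1}\mathbb E_\theta\mathsf J$ is nonincreasing in $\theta$.*

*Proof.* The first identity is the chain rule. For the second, reveal each hidden particle with probability $1-\rho$. The resulting conditional laws are those for the parameter $\rho\theta$.

Let $\theta<1$, $\pi=\nu K_\theta$ and $f=\pi/(\mu K_\theta)$. Denote the one-site quantities of $(\nu^y,\mu^y)$ by $r_v^y,a_v^y,m_v^y$. For $v\in G_y$, summing over hidden sets gives

$$\pi(y+v)=\frac{1-\theta}\theta\,\pi(y)r_v^y,\qquad\frac{f(y+v)}{f(y)}=\frac{r_v^y}{m_v^y}.\tag{5.1}$$

Increasing $\theta$ removes each visible particle at rate $1/(1-\theta)$, under both laws. Hence

$$-\partial_\theta D(\nu K_\theta\|\mu K_\theta)=\frac1\theta\sum_y\pi(y)\sum_{v\in G_y}\Big(r_v^y\log\frac{r_v^y}{m_v^y}-r_v^y+m_v^y\Big).$$

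This is the third identity, which extends to $\theta=1$ by continuity.

Finally, $\pi(y)r_v^y=\theta(\nu_v^+K_\theta)(y)$ and $\pi(y)a_v^y=\theta(\nu_v^-K_\theta)(y)$. Both $h(a,b)$ and $(a-b)\log(a/b)$ are convex and homogeneous of degree one. A stronger thinning factors through a weaker one, so the remaining assertions follow from data processing. $\square$

The next estimate is where the exponent appears. At $\rho=1$ it gives $\mathsf M\le CD$, a form of entropic independence [3].

**Proposition 5.2.** *If $\lambda=x\le x_0$ and $0<\rho\le1$, then*

$$\mathsf M\le C\rho^{-k-1}g(\rho)+Cx^{1/4}D.$$

*Proof.* By Lemma 4.1 it suffices to bound $\mathsf J$ and $\mathsf O$. Lemmas 4.1 and 5.1 give

$$\mathsf J\le\theta^{-1}\mathbb E_\theta\mathsf J\le C\big(g'(\theta)+g(\theta)/\theta\big).$$

Integrating over $[\rho/2,\rho]$ yields $\mathsf J\le Cg(\rho)/\rho$.

From now on $v$ ranges over the over-occupied vertices. Put

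$$\ell_v=\log\frac{r_v}{x\beta_v}\ge4\log K,\qquad c_v=\log\frac1{\beta_v}.$$

Then $\sum_vr_v\le\mathsf O\le2\sum_vr_v\ell_v$. Let $\tau_v=\ell_v/(4c_v)$ if $c_v\ge\ell_v/2$, and $\tau_v=0$ otherwise. Define

$$\bar\alpha_v=\nu\big(\tau_v^{|\sigma\cap S_v|}\big)\ge r_v,\qquad\bar\beta_v=\mu\big(\tau_v^{|\sigma\cap S_v|}\big)\le\beta_ve^{\ell_v/2},\qquad s_v=\frac{\varepsilon r_v}{x\bar\alpha_v},$$

where the middle bound is (3.2).

If $s_v<e^2$, then $r_v\le Kx\bar\alpha_v$ and $\bar\alpha_v/\bar\beta_v\ge e^{\ell_v/2}/K\ge e^{\ell_v/4}\ge e^2$. Hence $r_v\ell_v\le Cx\Psi(\bar\alpha_v,\bar\beta_v)$. The function $\tau_v^{|\sigma\cap S_v|}$ is the mean vacancy indicator of a random subset of $S_v$. By convexity of $\Psi$ and Proposition 3.2, these vertices contribute at most $CxD$ to $\sum_vr_v\ell_v$.

For the vertices with $s_v\ge e^2$, construct windows $T_v\subseteq S_v$ with parameters $\tau_v$, and write $S_v'=S_v\setminus T_v$. Fix the windows, thin with parameter $\rho$, and condition on $Y=y$. For selected $v\in G_y$, set

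$$\Phi_v(Z)=\mathbf 1\{v\in Z\}\exp\Big(\frac{\rho x}2\sum_{w\in T_v\cap G_y}\chi_{S_w}(Z)\Big).$$

Let $I$ be a set of such vertices. Removing $I$ from a configuration containing it divides the weight by $(\rho x)^{|I|}$. It leaves each $S_v$, $v\in I$, vacant and cannot decrease a vacancy indicator. Therefore (3.4), applied in $G_y$, gives

$$\mu^y\Big[\prod_{v\in I}\Phi_v\Big]\le(\rho x)^{|I|}\mu^y\Big[\prod_{v\in I}\chi_{S_v'}\Big].$$

Put $t_v=\rho xs_v\le\varepsilon$. Expanding the product and using (2.3),

$$\log\mu^y\Big[\prod_v(1+s_v\Phi_v)\Big]\le\frac54\sum_vt_v\mu^y(\chi_{S_v'})\le2D(\nu^y\|\mu^y)+2\sum_vt_v\nu^y(\chi_{S_v'}).$$

The last step combines (2.1) with (2.3) for the tilts $-t_v$. One more use of (2.1) gives

$$\sum_v\nu^y\big[\log(1+s_v\Phi_v)\big]\le3D(\nu^y\|\mu^y)+2\sum_vt_v\nu^y(\chi_{S_v'}).\tag{5.2}$$

We average (5.2) over $y$ and then over the windows. On the right, $v\in G_Y$ means that $v$ has no visible neighbor, so $\chi_{S_v'}(Z)=\chi_{S_v'}(\sigma)$. On the left, use $\log(1+s_v\Phi_v)\ge\log(s_v\Phi_v)$ on the event $v\in Z$, which has probability $\rho r_v$.

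Suppose that $v\in\sigma$, $w\in T_v$ and $\sigma\cap S_w=\emptyset$. All occupied neighbors of $w$, including $v$, are then hubs of $w$, so there are at most $k$ of them. With probability at least $\rho^k$ they are all hidden. In that case $v\in Z$ and $w$ contributes to the exponent in $\Phi_v$. Also, $\sum_{w\in S_v}\chi_{S_w}=n_{S_v}$ whenever $v\in\sigma$. By (3.3),

$$\sum_{v:\,s_v\ge e^2}\Big(\rho r_v\log s_v+\frac14\rho^{k+1}x\tau_v\,\nu(\sigma_vn_{S_v})-2t_v\bar\alpha_v\Big)\le6\kappa\,g(\rho).$$

Since $2t_v\bar\alpha_v=2\varepsilon\rho r_v\le\frac12\rho r_v\log s_v$, it follows that

$$\sum_{v:\,s_v\ge e^2}\big(r_v\log s_v+x\tau_v\,\nu(\sigma_vn_{S_v})\big)\le C\rho^{-k-1}g(\rho).\tag{5.3}$$

If $\tau_v=0$, then $\log s_v\ge\ell_v-c_v+\log\varepsilon\ge\ell_v/4$. If $\tau_v>0$, put $\bar n_v=\mu(n_{S_v})\ge c_v/x$ and $E_v=\{n_{S_v}<\bar n_v/2\}$. Then

$$x\tau_v\,\nu(\sigma_vn_{S_v})\ge\tfrac18\ell_v\big(r_v-\nu(E_v)\big).$$

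For these vertices $c_v\ge1$, so $e^{-\varepsilon\bar n_v/8}\le x\beta_v\le r_v$. As $\ell_v\le2x\bar n_v$, inequality (2.6) gives $\sum_v\ell_v\nu(E_v)\le Cx(D+\mathsf O)$. Together with (5.3), these bounds prove

$$\mathsf O\le C\rho^{-k-1}g(\rho)+Cx(D+\mathsf O).$$

Absorbing $Cx\mathsf O$ finishes the proof. $\square$

**Corollary 5.3** (Growth of the thinning loss). *Let $\lambda>0$ and $\theta_0=\min(1,x_0/\lambda)$. For $0<\theta\le\theta_0$,*

$$\theta g'(\theta)\le Cg(\theta),\qquad g(\theta)\ge c\,(\theta/\theta_0)^{k+1}g(\theta_0).$$

*Proof.* For $\theta\le u\le\theta_0$, apply Proposition 5.2 with $\rho=\theta/u$ to the conditional laws at parameter $u$. Averaging by Lemma 5.1 gives

$$ug'(u)\le C(u/\theta)^{k+1}g(\theta)+\tfrac12g(u).$$

The case $u=\theta$ is the first assertion.

For the second, let $u$ maximize $g(u)/u$ on $[\theta,\theta_0]$. Either $u=\theta$, or the left derivative of this ratio is nonnegative and $ug'(u)\ge g(u)$. In both cases

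$$g(\theta)\ge c(\theta/u)^{k+1}g(u)\ge c(\theta/u)^{k+1}\frac u{\theta_0}g(\theta_0)\ge c(\theta/\theta_0)^{k+1}g(\theta_0).\qquad\square$$

## 6. THINNING AND THE ORIGINAL CHAIN

**Proposition 6.1** (Two-sided comparison). *There is $c_1=c_1(\kappa)>0$ such that, for every $\lambda>0$ and $0<\theta\le\theta_0/2$,*

$$\theta e^{-C/\theta}\Lambda_\nu(1)\le g_\nu(\theta)\le C\,\Lambda_\nu\big((1+\lambda)\theta/c_1\big).$$

*Proof.* Put $\nu_s=\nu P_{(1+\lambda)s}$. In the time variable $s$, particles die at rate one, and a particle is born at $v$ at rate $\lambda$ whenever $N[v]$ is vacant. Thus $-\partial_sD(\nu_s\|\mu)=\mathcal I_s:=\mathcal I(\nu_s)$. Write $g(\theta,s)=g_{\nu_s}(\theta)$.

Label each initial particle and each newborn hidden with probability $\theta$, independently. The labels do not affect the dynamics, so the visible set at time $s$ has law $\pi=\nu_sK_\theta$. By (5.1), the net probability flow from $y$ to $y+v$ is

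$$\frac{1-\theta}\theta\,\pi(y)\,(a_v^y-r_v^y).$$

Along this transition $\log f$ increases by $\log(r_v^y/m_v^y)$. Consequently

$$\partial_sg=-\mathcal I_s+\frac{1-\theta}\theta\,\mathbb E_\theta\mathsf T.\tag{6.1}$$

The conditional fugacity $\theta\lambda$ is at most $x_0$, so Proposition 4.2 applies. Its upper bound, with Lemma 5.1 and Corollary 5.3, gives

$$\partial_sg\le-\theta\,\mathcal I_s+Cg/\theta.$$

Multiply by $e^{-Cs/\theta}$ and integrate over $0\le s\le1$. Since $g\ge0$, we obtain

$$g(\theta,0)\ge\theta e^{-C/\theta}\Lambda_\nu(1+\lambda)\ge\theta e^{-C/\theta}\Lambda_\nu(1).$$

Since $\theta\le1/2$, the lower bound in Proposition 4.2 turns (6.1) into

$$\partial_sg-c_1\partial_\theta g\ge-C\,\mathcal I_s-C\lambda^{1/4}\theta^{-3/4}g.$$

Follow the line $u(s)=\theta-c_1s$ until it reaches zero, and put $q(s)=g(u(s),s)$. Then

$$q'\ge-C\,\mathcal I_s-C\lambda^{1/4}u(s)^{-3/4}q,\qquad q(\theta/c_1)=0.$$

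The coefficient of $q$ has integral at most $C(\lambda\theta)^{1/4}\le C$. An integrating factor therefore gives $q(0)\le C\int_0^{\theta/c_1}\mathcal I_s\,ds$, as required. $\square$

*Proof of Theorem 1.1.* Put $b=\min(\theta_0/2,\,c_1/(1+\lambda))$. Proposition 6.1 at $\theta=bt$ and Corollary 5.3 give

$$\Lambda_\nu(t)\ge c\,g_\nu(bt)\ge c_\lambda t^{k+1}g_\nu(\theta_0),\qquad0<t\le1,\tag{6.2}$$

where $c_\lambda>0$ depends on $\kappa$ and $\lambda$. The other half of Proposition 6.1 gives $g_\nu(\theta_0)\ge g_\nu(\theta_0/2)\ge c_\lambda\Lambda_\nu(1)$, which proves the first assertion.

If $\lambda\le\lambda_0:=x_0$, then $\theta_0=1$ and $g_\nu(\theta_0)=D(\nu\|\mu)$. In this case (6.2) is (1.1). All these inequalities extend by continuity to laws without full support. $\square$

## 7. THE EXPONENT OF A GRAPH CLASS

Call an edge *$\Delta$-light* if both endpoints have degree at most $\Delta$. The following deletion argument is familiar from defective coloring; see [14] and the references there.

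**Lemma 7.1.** *If every nonempty subgraph of $G$ has a vertex of degree at most $k$ or a $\Delta$-light edge, then $G$ is $(k,\Delta)$-degenerate.*

*Proof.* Delete such a vertex or edge until nothing remains. The edges removed together with a vertex form a $k$-degenerate graph. A vertex has degree at most $\Delta$ when it first loses a light edge, so it loses at most $\Delta$ of them. $\square$

*Proof of Theorem 1.2.* Write $k=k(\mathcal G)$, and let the positive integer $d_0$ bound the average degree in $\mathcal G$. There is an integer $M$ such that $|B|\le M|A|$ for every bipartite graph in $\mathcal G$ whose $B$-vertices all have degree $k+1$. Put $\Delta=(M+1)d_0$.

Suppose a nonempty graph in $\mathcal G$ has minimum degree at least $k+1$ and no $\Delta$-light edge. Let $A$ be the set of vertices of degree greater than $\Delta$, and let $B$ be its complement. Then $B$ is independent, and the bound on the average degree gives $|B|>M|A|$. Keeping only $k+1$ edges at each vertex of $B$ contradicts the choice of $M$. By Lemma 7.1, all graphs in $\mathcal G$ are $(k,\Delta)$-degenerate. Theorem 1.1 gives the lower bounds.

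For the upper bounds, fix $t\le1/2$. Choose a bipartite graph in $\mathcal G$ whose $B$-vertices have degree $k$ and with $|A|<t^{k+1}|B|$. Let $\nu$ be the point mass at $A$, and let $X_t$ be the chain. With $H$ denoting Shannon entropy,

$$\Lambda_\nu(t)=H(X_t)+(\mathbb E|X_t|-|A|)\log\lambda.$$

A vertex of $B$ can be occupied only after its own clock and the clocks of its $k$ neighbors have rung. By time $t$ this has probability at most $t^{k+1}$. Subadditivity of Shannon entropy therefore gives

$$\Lambda_\nu(t)\le C_\lambda\big(|A|+|B|\,t^{k+1}\log(1/t)\big)\le C_\lambda|B|\,t^{k+1}\log(1/t).$$

On the other hand, thin with parameter $\theta_0$ and put $x=\theta_0\lambda\le1$. Each $\nu^y$ is a point mass, and every atom of $\mu^y$ has mass at most $(1+x)^{-|B\cap G_y|}$. Hence $g_\nu(\theta_0)\ge\theta_0^k|B|\log(1+x)$. By (6.2),

$$D(\nu\|\mu)\ge\Lambda_\nu(1)\ge c_\lambda|B|.$$

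This proves the upper bound for either denominator.

Finally, let $\mathcal G$ be a proper minor-closed class. It has bounded average degree by Mader's theorem [13]. Let $j\ge0$ be least such that $K_{j+1,d}\notin\mathcal G$ for some $d$. If $j\ge1$, the graphs $K_{j,n}$ show that $k\ge j$, and for $j=0$ this is trivial.

For the converse we use [14, Lemma 2.2]. It applies to a graph $G$ whose subgraphs have average degree at most $d_0$, provided the same bound holds for every graph whose $1$-subdivision is a subgraph of $G$. It shows that $G$ contains $K_{j+1,d}$, a vertex of degree at most $j$, or a $\Delta'$-light edge, where $\Delta'$ depends only on $j,d,d_0$.

The hypotheses hold throughout $\mathcal G$, so its members are $(j,\Delta')$-degenerate by Lemma 7.1. A bipartite member then has at most $j(|A|+|B|)+\Delta'|A|$ edges. If all its $B$-vertices have degree greater than $j$, this forces $|B|\le(j+\Delta')|A|$. Hence $k\le j$. $\square$

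## 8. WHY THE DISSIPATION IS DELAYED

An occupied vertex of large degree carries much relative entropy, because it keeps many neighbors vacant. Vacating it dissipates almost none of that entropy, since the neighbors remain atypically vacant. A neighbor starts to relax only after all its occupied hubs have been updated, and then its own clock must ring. This takes up to $k+1$ rings. Theorem 1.1 shows that no initial law, however correlated, produces a delay of higher order. Under thinning, the same count appears as $\rho^k$ for hiding the hubs and one more factor $\rho$ for the reduced fugacity.

Two limitations remain. The bounds in Theorem 1.2 differ by a factor $\log(1/t)$. It comes from the Shannon entropy of the newborn particles, which the comparison with thinning does not retain. We expect the upper bound to be the true order when $k\ge1$, but have not proved this. Also, for $\lambda>\lambda_0$ the theorems compare dissipation at two times and give no mixing bound, because $\Lambda_\nu(1)$ may then be a small fraction of $D(\nu\|\mu)$.
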